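# A Direct Product Theorem for Re-Identification, Attribute Inference, and Data Reconstruction Risks under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulynych et al. (2025) showed that under $f$-differential privacy, an attack with baseline success $b$ succeeds against one person with probability at most $1-f(b)$. We ask how many people a single release exposes. The curve $f$ cannot answer this, because a mechanism can make many attacks succeed together. We prove that Gaussian noise added to a sum prevents this when the records are independent. If each person's contribution is fixed when it first enters the release, then the probability of succeeding against everyone in a set is at most the *product* of the single-person bounds. This covers all linear query workloads and single-epoch private training, with arbitrary dimension, priors and attacks. The number of people exposed therefore obeys the binomial Chernoff bound. For DP-SGD with any fixed number of adaptive, subsampled passes, we prove a strong converse: the exposed fraction exceeds $1-f(b)$ by a fixed margin only with probability exponentially small in the population size. Neither the product bound nor this threshold can be improved.

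## 1 Introduction

A census table or a trained model is published once, and an adversary can use it against everyone in the data. The data holder needs to know how many people could be re-identified, have an attribute inferred, or have their record reconstructed.

Differential privacy (DP) addresses one person at a time. Kulynych et al. (2025) unified the three risks in the inequality
$$\mathsf{succ}\le 1-f(\mathsf{base}),$$
where $f$ is the trade-off curve of the mechanism. This controls the *expected* number of people exposed. It does not distinguish a release that exposes 2% of the population from one that has a 2% chance of exposing nearly everyone. For attacks on the whole dataset, those authors use group privacy, and they observe that the resulting bound quickly becomes vacuous.

A better use of the curve cannot remove this difficulty. For every $\mu>0$, some $\mu$-Gaussian DP mechanism reveals 99% of $n$ secret bits with a probability that does not vanish as $n$ grows (Proposition 3.2). Nor is it evident that the Gaussian mechanism behaves better. All people share one noise vector, their contributions overlap, and a correct guess about one person helps to attack the next.

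In this paper, we show that an adversary gains nothing from these interactions in the worst case. Suppose that it guesses optimally about the other people and that we condition on those guesses being right. This distorts the noise that protects the remaining person. We show that the distorted noise is an upper envelope of Gaussian mixtures, and that every such noise is at least as private as the Gaussian.

For example, take $10{,}000$ uniform secret bits and any Gaussian workload with $\mu=1$. The expected fraction recovered is at most 84.1%. No analysis based on the trade-off curve can bound the chance of recovering 87% by less than $0.02$. Our bound is below $10^{-14}$.

Our contributions are:

- An exact direct product theorem for all three risks under single-pass Gaussian releases (Theorem 3.1), with binomial tails for the number of people exposed.
- A dimension-free strong converse for multi-pass, subsampled DP-SGD at the exact $f$-DP threshold (Theorem 3.2).
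- Constructions showing that the product and the threshold are optimal, and that neither theorem follows from $f$-DP.

## 2 Background

We write $\varphi$ for the standard Gaussian density in any dimension, $\Phi$ for the normal distribution function, and $\mathrm{kl}(s\|p)$ for the KL divergence between Bernoulli laws.

**Trade-off curves.** The curve $\mathsf T(Q_0,Q_1)(\alpha)$ is the least false negative rate of a level-$\alpha$ test of $Q_0$ against $Q_1$. A mechanism is $f$-DP if its output laws on neighbouring datasets have trade-off curve at least $f$. Neighbours differ by the presence of one person. We use the curves
$$f_T=\mathsf T\Big(\mathcal N(0,1)^{\otimes T},\ \big((1-q)\mathcal N(0,1)+q\,\mathcal N(\mu,1)\big)^{\otimes T}\Big),$$
where $\mu>0$ and $q\in(0,1]$. In particular,
$$1-f_1(b)=(1-q)\,b+q\,\Phi\big(\Phi^{-1}(b)+\mu\big).$$
For $q=1$, $f_1$-DP is called $\mu$-Gaussian DP ($\mu$-GDP). Accountants for DP-SGD report a symmetrized curve below $f_T$, so our upper bounds also hold with that curve.

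We use two facts from Dong et al. (2022).

- **(F1)** If $\mathsf T(Q_0,Q_1)\ge f_1$ and $\mathsf T(Q_0',Q_1')=f_k$, then $\mathsf T(Q_0\times Q_0',\,Q_1\times Q_1')\ge f_{k+1}$.
- **(F2)** A mechanism is $\mu$-GDP if and only if it is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for all $\varepsilon\ge0$. Here $\delta_\mu(\varepsilon)=\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu)$, which is positive and decreasing.

**Information inequalities.** We use the chain rule for KL divergence, Pinsker's inequality, Hoeffding's lemma, and the Donsker–Varadhan inequality $\mathbb E_R X\le \mathrm{KL}(R\|P)+\log\mathbb E_Pe^X$.

## 3 Bounding Population-Level Privacy Risks

### 3.1 Threat Model

There are $n$ people with independent records $z_i\sim P_i$ in a finite space $\mathbb D$. No bound depends on $|\mathbb D|$. The adversary knows the mechanism and the priors, sees the entire transcript $\theta$, and has unlimited computing power. The priors may differ, so they can encode side information about each person. Known or poisoned records have point-mass priors.

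We scale the noise to unit variance.

**Definition 3.1 (Single-pass release).** Each person $i$ has an entry position $t_i\in[d]$ and a measurable contribution $v_i(z_i,y)\in\mathbb R^d$. The contribution has Euclidean norm at most $\mu$, depends on $y\in\mathbb R^d$ only through the coordinates before $t_i$, and vanishes in those coordinates. The output is the solution of
$$y=\sum_{i=1}^n\xi_i\,v_i(z_i,y)+G,$$
where $G\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathrm{Bern}(q)$ are hidden and independent of each other and of the records.

The equation determines $y$ one coordinate at a time. Given the records, $y$ has density $\mathbb E_\xi\,\varphi\big(y-\sum_i\xi_iv_i(z_i,y)\big)$. Taking $q=1$ and all $t_i=1$ gives the Gaussian mechanism for an arbitrary sum query.

**Definition 3.2 ($T$-pass release).** The output $\theta=(y^1,\dots,y^T)$ consists of $T$ single-pass releases on the same records, each with fresh noise and sampling. The entry positions and contributions in a pass may depend on all earlier outputs.

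### 3.2 Notions of Risk

**Definition 3.3 (Attack).** An attack with baselines $b_1,\dots,b_n$ assigns to each output $\theta$ and each person $i$ a function $w_{i,\theta}$ in
$$\mathcal W_i=\{w:\mathbb D\to[0,1]\ \mid\ \mathbb E_{P_i}w\le b_i\}.$$
Its success against person $i$ is $W_i=w_{i,\theta}(z_i)$. The number of people exposed is $N=\sum_iW_i$.

The three risks of Kulynych et al. are special cases:

- **Singling out:** $w_{i,\theta}$ is a predicate of weight at most $b_i$.
- **Attribute inference:** $w_{i,\theta}(z)=\mathbb 1[a(z)=\hat a_i(\theta)]$ for an attribute $a$.
- **Reconstruction:** $w_{i,\theta}(z)=\mathbb 1[\ell(z,\hat z_i(\theta))\le\gamma]$ for a loss $\ell$ and tolerance $\gamma$.

The adversary may coordinate its guesses and pursue different goals against different people. Our upper bounds extend to randomized attacks by conditioning on their coins.

### 3.3 Main Results: Product Bounds

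Call a positive function $p$ on $\mathbb R^d$ *semi-log-convex* if $\log p(y)+\|y\|^2/2$ is convex. This class contains the translates of $\varphi$. It is closed under translation, and under mixtures and pointwise suprema whenever these are finite. Suprema matter because an optimal adversary maximizes over its guesses.

**Lemma 3.1.** *Let $p$ be a semi-log-convex probability density. For every $v\in\mathbb R^d$ and measurable $h:\mathbb R^d\to[0,1]$,*
$$\int h(y)\,p(y-v)\,dy\ \le\ \Phi\Big(\Phi^{-1}\Big(\int h\,p\Big)+\|v\|\Big).$$

Thus any semi-log-convex noise has the privacy guarantee of Gaussian noise. Applying this to one person at a time gives our main result. All proofs for this section are in Appendix A.

**Theorem 3.1 (Direct product).** *For every single-pass release, every attack, and every $I\subseteq[n]$,*
$$\mathbb E\prod_{i\in I}W_i\ \le\ \prod_{i\in I}\big(1-f_1(b_i)\big).$$

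For the three risks above, the left side is the probability that the attack succeeds against everyone in $I$.

**Corollary 3.1 (Number of people exposed).** *In the setting of Theorem 3.1, let $\bar s=\frac1n\sum_i(1-f_1(b_i))$. For every $s\in[\bar s,1]$,*
$$\Pr[N\ge sn]\le e^{-n\,\mathrm{kl}(s\|\bar s)}.$$
*In particular, $N\le\bar sn+\sqrt{(n/2)\log(1/\beta)}$ with probability at least $1-\beta$.*

With several passes, one pass can create posterior correlations between people for a later pass to exploit. This does not move the threshold.

**Theorem 3.2 (Strong converse).** *Let $\varepsilon_2=T\log\big(1+q^2(e^{\mu^2}-1)\big)$ and $K=(T+1)^2(1+\varepsilon_2/2)$. For every $T$-pass release, every attack, and every $\eta>0$,*
$$\Pr\Big[N\ge\sum_{i=1}^n\big(1-f_T(b_i)\big)+\eta n\Big]\ \le\ \exp\big(1-n\,e^{-K/\eta^2}\big).$$

The bound is uniform in the dimension, the queries and the priors, all of which may vary with $n$.

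### 3.4 Discussion of the Theoretical Results

**Tightness.** The product in Theorem 3.1, the exponent in Corollary 3.1 for equal baselines, and the threshold in Theorem 3.2 are optimal.

**Proposition 3.1.** *For all $n,T,q,\mu$, baselines $b_i\in(0,1)$ and $\gamma>0$, there are priors, a $T$-pass release, and an attack for which the $W_i$ are independent Bernoulli variables with means at least $1-f_T(b_i)-\gamma$.*

Equality can also hold exactly. For uniform bits and $q=1$, Theorem 3.1 bounds the probability of full reconstruction by $\Phi(\mu)^n$, and the contributions $\pm\mu e_i$ attain this value.

**The trade-off curve is not enough.** Both theorems use the form of the mechanism.

**Proposition 3.2.** *For all $\mu,\varepsilon>0$ and $n$, there is a $\mu$-GDP mechanism on $n$ bits that, with probability $\delta_\mu(\varepsilon)$, outputs guesses that are independently correct with probability $e^\varepsilon/(1+e^\varepsilon)$.*

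**Beyond privacy.** Suppose that the records are i.i.d. and that a loss $\ell(z;\theta)$ takes values in $[0,1]$. Apply Corollary 3.1 to $w_{i,\theta}=\ell(\cdot\,;\theta)\,\mathbb 1[\mathsf{err}_{\rm test}(\theta)\le b]$. For a single-pass release and $s\ge1-f_1(b)$, this gives
$$\Pr[\mathsf{err}_{\rm test}\le b\ \text{ and }\ \mathsf{err}_{\rm tr}\ge s]\le e^{-n\,\mathrm{kl}(s\|1-f_1(b))}.$$
Replacing $\ell$ by $1-\ell$ gives the other direction. This is a high-probability form of the on-average generalization bound of Kulynych et al., with the same curve.

## 4 Evaluation

### 4.1 Bounds Comparison

Take $n=10{,}000$ uniform bits and $\mu=q=T=1$, so that $1-f_1(1/2)=\Phi(1)\approx0.8413$. The table evaluates the formulas for the probability of recovering at least 87% of the bits.

| Analysis | Bound |
|---|---|
| Single-person bound with Markov's inequality | $0.97$ |
| Any analysis valid for all $1$-GDP mechanisms (Proposition 3.2, $\varepsilon=2$) | at least $0.02$ |
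| Corollary 3.1 | below $10^{-14}$ |

The first two rows do not improve as $n$ grows.

### 4.2 Case Studies

**Census-style tables.** A workload of marginals with Gaussian noise is a single-pass release. Integer-valued workloads with *discrete* Gaussian noise of scales $\sigma_j^2>2$ are covered too. Compute $\mu$ using the variances $\sigma_j^2-2$, and multiply the probability bounds by $(1+2\cdot10^{-17})^d$.

To see this, we use the rounding of Peikert (2010). Let $\varphi_a$ be the density of $\mathcal N(0,a)$. Add $\mathcal N(0,\sigma_j^2-2)$ noise, and round the result $x$ to an integer $k$ with probability proportional to $\varphi_2(k-x)$. By Poisson summation, the normalizing constant is at most
$$Z=1+2\sum_{l\ge1}e^{-4\pi^2l^2}<1+2\cdot10^{-17}.$$
The rounded noise therefore has mass at least $\varphi_{\sigma_j^2}(k)/Z$ at $k$. The discrete Gaussian has mass at most $\varphi_{\sigma_j^2}(k)$, again by Poisson summation. Since rounding is post-processing, the claim follows. Statistics published without noise are not covered.

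**Private training.** One epoch of DP-SGD (Abadi et al., 2016) over disjoint batches is a single-pass release, whatever the number of steps. So is single-participation DP-FTRL (Kairouz et al., 2021), in which a clipped gradient is spread over later outputs with fixed weights. Theorem 3.1 applies to both. Theorem 3.2 applies to multi-epoch DP-SGD, with one pass per epoch and $q=1$. It also applies to Poisson-sampled DP-SGD, with one pass per step.

**Auditing in one run.** An auditor's secret bits are independent by construction. Corollary 3.1 therefore gives a valid $p$-value against the hypothesis that an implementation is a single-pass release with parameter $\mu$, however the canaries interfere. By Proposition 3.2, it does not test the weaker hypothesis of $\mu$-GDP.

## 5 Related Work

Single-person risk bounds were developed by Balle et al. (2022), Hayes et al. (2023), and Kulynych et al. (2025).

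For many targets, Steinke et al. (2023) prove binomial domination under pure DP, with an additive error under approximate DP. Swanberg et al. (2025) treat general independent priors and attack goals, and Mahloujifar et al. (2025) give a recursive bound under $f$-DP. These results hold for all mechanisms with given privacy parameters, so Proposition 3.2 limits what they can say about Gaussian noise. Keinan et al. (2025) study how interference weakens one-run audits.

Rogers et al. (2016) and Lampert et al. (2026) prove max-information bounds linear in $n$, the latter including streaming DP-SGD. Our auxiliary Lemma A.3 is of this kind. Such bounds do not locate the threshold $1-f(b)$. In Section 4.1, a budget of $\mu^2/2$ nats per person is compatible with recovering 95% of the bits. To our knowledge, Theorems 3.1 and 3.2 are new.

**Sources of the techniques.** Semi-log-convexity of Gaussian mixtures is well known (see Eldan and Lee, 2018). The score of such a density is known to be sub-Gaussian (see Altschuler and Chewi, 2024). Lemma 3.1 needs a sharp convex comparison, which we obtain by a Stein argument in the spirit of Nourdin et al. (2014) and Fathi (2019). For verbatim reconstruction, our envelope integral is a Shtarkov integral, whose Gaussian geometry is studied by Mourtada (2023). The passage from product bounds to Chernoff bounds is due to Panconesi and Srinivasan (1997). The proof of Theorem 3.2 draws on wringing (Ahlswede, 1982), pinning (Montanari, 2008), and change of measure (Tyagi and Watanabe, 2020).

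## 6 Concluding Remarks

**Impact.** For single-pass Gaussian releases, calibrating to a single-person risk of $s$ also limits the exposed fraction of the population to $s+O(n^{-1/2})$ with high probability. No extra noise is needed.

**Independence.** Some assumption on the records is necessary, since attacks on identical records succeed together. Correlated people, such as a household, can be treated as one unit with their combined sensitivity.

**What remains open.** Theorem 3.2 identifies the threshold, but its exponent is too small for numerical calibration. We have neither proved nor refuted the exact product inequality for several adaptive passes.

## A Omitted Proofs

Write $g_k=1-f_k$, with $g_0(b)=b$. Each $g_k$ is continuous, concave and increasing. Suprema over guesses range over bounded subsets of $\mathbb R^{\mathbb D}$. They can be restricted to countable dense subsets, so they are measurable and admit measurable near-maximizers.

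### A.1 Auxiliary Results

**Proof of Lemma 3.1.** Convolving $p$ with $\mathcal N(0,\tau I)$ preserves semi-log-convexity, and the convolution tends to $p$ in $L^1$ as $\tau\to0$. We may therefore assume that $p$ is smooth with integrable gradient. We may also assume that $v\ne0$ and $0<\int hp<1$.

Put $e=v/\|v\|$ and $S=-\partial_e\log p$. Then $\mathbb E_p|S|<\infty$, and semi-log-convexity gives $\partial_eS\le1$.

*Step 1: a Stein inequality.* Let $\psi$ be bounded, nondecreasing and $C^1$, with bounded derivative. Then
$$\partial_e\big(p\,\psi(S)\big)=p\,\big(\psi'(S)\,\partial_eS-S\psi(S)\big)\le p\,\big(\psi'(S)-S\psi(S)\big).$$
On almost every line parallel to $e$, both $p$ and $pS$ are integrable. Integrate along such a line, between endpoints that tend to $\pm\infty$ and along which $p\to0$. The left side tends to zero. By Fubini's theorem,
$$\mathbb E_p\big[S\psi(S)-\psi'(S)\big]\le0.\tag{1}$$

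*Step 2: comparison with a Gaussian.* Fix $c\in\mathbb R$ and let $G\sim\mathcal N(0,1)$. Stein's equation
$$x\psi(x)-\psi'(x)=(x-c)_+-\mathbb E(G-c)_+$$
has the standard Ornstein–Uhlenbeck solution
$$\psi(x)=\int_0^1\Phi\Big(\frac{ux-c}{\sqrt{1-u^2}}\Big)\,du.$$
It is $C^1$, with $0\le\psi\le1$ and $0\le\psi'\le\varphi(0)$. Hence (1) gives $\mathbb E_p(S-c)_+\le\mathbb E(G-c)_+$.

Let $\tilde h$ take values in $[0,1]$ with $\mathbb E_p\tilde h=a\in(0,1)$, and choose $c=-\Phi^{-1}(a)$. Since $\mathbb E(G-c)_+=\varphi(c)-ca$,
$$\mathbb E_p[\tilde hS]\le ca+\mathbb E_p(S-c)_+\le\varphi\big(\Phi^{-1}(a)\big).\tag{2}$$

*Step 3: integration along the shift.* Let $a(s)=\int h(y)\,p(y-se)\,dy$. It lies in $(0,1)$ because $p>0$, and it is $C^1$ because $\nabla p\in L^1$. By (2) with $\tilde h=h(\cdot+se)$,
$$a'(s)=\mathbb E_p\big[h(\cdot+se)\,S\big]\le\varphi\big(\Phi^{-1}(a(s))\big).$$
Thus $(\Phi^{-1}\circ a)'\le1$. Integrate from $0$ to $\|v\|$. ∎

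We prove the product inequality for general gains, as Theorem 3.2 will need this. Call a family of laws $Q_0,(Q_z)_{z\in\mathbb D}$ *admissible* if $\mathsf T(Q_0,Q_z)\ge f_1$ for all $z$. For a prior $\rho$ and a nonempty bounded set $\mathcal U$ of functions $\mathbb D\to[0,\infty)$, define
$$\mathrm{val}(\rho,\mathcal U)=\sup\ \mathbb E_{z\sim\rho}\,\mathbb E_{y\sim Q_z}\,u_y(z).$$
The supremum is over admissible families and measurable rules $y\mapsto u_y\in\mathcal U$.

**Lemma A.1.** *Run a single-pass release on independent records $z_i\sim\rho_i$. For any rules $y\mapsto u_{i,y}\in\mathcal U_i$,*
$$\mathbb E\prod_{i=1}^nu_{i,y}(z_i)\le\prod_{i=1}^n\mathrm{val}(\rho_i,\mathcal U_i).$$

*Proof.* Number the people so that $t_1\le\dots\le t_n$. Define $H_0=\varphi$ and
$$H_j(y)=\sup_{u_1\in\mathcal U_1,\dots,u_j\in\mathcal U_j}\ \mathbb E_{z,\xi}\Big[\prod_{i\le j}u_i(z_i)\ \varphi\Big(y-\sum_{i\le j}\xi_iv_i(z_i,y)\Big)\Big].$$
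The left side of the lemma is at most $\int H_n$. It suffices to show that $\int H_j\le\mathrm{val}(\rho_j,\mathcal U_j)\int H_{j-1}$.

Write $y=(y',x)$, where $y'$ consists of the coordinates before $t_j$, and fix $y'$. None of $v_1,\dots,v_j$ depends on $x$, and $v_j(z,y)$ has the form $(0,v(z))$ with $\|v(z)\|\le\mu$. Put $k(x)=H_{j-1}(y',x)$. Moving the supremum over $u_1,\dots,u_{j-1}$ inside the expectation over $(z_j,\xi_j)$ gives
$$H_j(y',x)\le\sup_{u\in\mathcal U_j}\ \mathbb E_{z\sim\rho_j}\Big[u(z)\big((1-q)\,k(x)+q\,k(x-v(z))\big)\Big].\tag{3}$$

The function $k$ is a supremum of nonnegative combinations, with bounded coefficients, of finitely many translates of $\varphi$. If $k\equiv0$, the right side of (3) vanishes. Otherwise $p=k/\int k$ is a semi-log-convex density. By Lemma 3.1, the family
$$Q_0=p,\qquad Q_z=(1-q)\,p+q\,p(\cdot-v(z))$$
is admissible. Hence the integral of (3) over $x$ is at most $\mathrm{val}(\rho_j,\mathcal U_j)\int k$. Integrate over $y'$. ∎

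**Lemma A.2.** *In the setting of Lemma A.1, let $\mathbb P_\rho$ be the joint law of $(z,y)$. Let $A$ be a set of $m$ people with $\mathcal U_i\subseteq[0,1]^{\mathbb D}$ for $i\in A$. For every law $R$ of $(z,y)$,*
$$\sum_{i\in A}\mathbb E_R\,u_{i,y}(z_i)\le\sum_{i\in A}\mathrm{val}(\rho_i,\mathcal U_i)+\sqrt{\tfrac m2\,\mathrm{KL}(R\|\mathbb P_\rho)}.$$

*Proof.* For $\kappa>0$, Hoeffding's lemma gives
$$\mathrm{val}\big(\rho_i,\{e^{\kappa u}:u\in\mathcal U_i\}\big)\le\exp\big(\kappa\,\mathrm{val}(\rho_i,\mathcal U_i)+\kappa^2/8\big).$$
Apply Lemma A.1 with these exponential gains on $A$ and the constant gain $1$ elsewhere. By Donsker–Varadhan, the difference of the two sums is at most $\mathrm{KL}(R\|\mathbb P_\rho)/\kappa+m\kappa/8$. Optimize over $\kappa$. ∎

**Lemma A.3.** *Let $p(\theta\mid z)$ be the density of a $T$-pass release. For every $A\subseteq[n]$ and fixed $z_{A^c}$, there is a probability density $Q(\theta\mid z_{A^c})$ such that, with $P_A=\prod_{i\in A}P_i$,*
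$$\mathbb E_{z_A\sim P_A}\int\frac{p(\theta\mid z)^2}{Q(\theta\mid z_{A^c})}\,d\theta\le e^{|A|\varepsilon_2}.$$

*Proof.* Number the people so that $A=[m]$. View the contribution $v_i^t$ in pass $t$ as a vector in block $t$ of $\mathbb R^{Td}$.

Call a measurable map $X:\mathbb R^{Td}\to\mathbb R^{Td}$ a *shift* if each output coordinate depends only on earlier input coordinates. For every shift, $\varphi(\theta-X(\theta))$ integrates to one. For a random shift $X$ with finitely many values, independent of the first $j$ people, put
$$p_j^X(\theta\mid z_{\le j})=\mathbb E_{X,\xi}\,\varphi\Big(\theta-X(\theta)-\sum_{i\le j}\sum_t\xi_i^tv_i^t(z_i,\theta)\Big).$$
Let $M_j=\sup_X\int\|p_j^X(\theta\mid\cdot)\|_2\,d\theta$, where the norm is taken under the prior. Then $M_0=1$.

Let $a=1+q^2(e^{\mu^2}-1)$. Let $\zeta$ take the values $0,1,2$ with probabilities $(1-q)^2/a$, $2q(1-q)/a$ and $q^2e^{\mu^2}/a$. The identity $\varphi(r-v)^2=e^{\|v\|^2}\varphi(r)\varphi(r-2v)$ gives, for $\|v\|\le\mu$,
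$$\big(\mathbb E_\xi\,\varphi(r-\xi v)\big)^2\le a\,\varphi(r)\,\mathbb E_\zeta\,\varphi(r-\zeta v).$$

Apply this to person $j$ in every pass. Then use Cauchy–Schwarz over $X$ and the other sampling bits, and average over $z_j$. We obtain
$$\mathbb E_{z_j}\,(p_j^X)^2\le a^T\,p_{j-1}^X\,p_{j-1}^{X'},\qquad X'=X+\sum_t\zeta^tv_j^t(z_j',\cdot),$$
where $z_j'\sim P_j$ and the copies $\zeta^t$ of $\zeta$ are fresh. The map $X'$ is again a random shift. Cauchy–Schwarz over $z_{<j}$, and then over $\theta$, gives $M_j\le a^{T/2}M_{j-1}$.

Finally, let $X$ be the total contribution of $A^c$, and take $Q$ proportional to $\|p_m^X(\theta\mid\cdot)\|_2$. The left side of the lemma is at most $M_m^2\le a^{Tm}=e^{m\varepsilon_2}$. ∎

### A.2 Proofs of the Statements in the Main Body

**Proof of Theorem 3.1.** For an admissible family and a rule $w_y\in\mathcal W_i$, the Jensen argument of Kulynych et al. gives
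$$\mathbb E_{z\sim P_i}\mathbb E_{Q_z}w_y(z)\le\mathbb E_{z\sim P_i}\,g_1\big(\mathbb E_{Q_0}w_y(z)\big)\le g_1(b_i).$$
So $\mathrm{val}(P_i,\mathcal W_i)\le g_1(b_i)$. Apply Lemma A.1 with $\mathcal U_i=\mathcal W_i$ for $i\in I$ and $\mathcal U_i=\{1\}$ otherwise. ∎

**Proof of Corollary 3.1.** For $\kappa\ge0$, convexity gives $e^{\kappa W_i}\le1+(e^\kappa-1)W_i$. Expand the product over $i$ and apply Theorem 3.1 to each term. With the AM–GM inequality, this yields
$$\mathbb Ee^{\kappa N}\le\prod_i\big(1+(e^\kappa-1)g_1(b_i)\big)\le\big(1+(e^\kappa-1)\bar s\big)^n.$$
Apply Markov's inequality and optimize over $\kappa$. The last claim follows from $\mathrm{kl}(s\|\bar s)\ge2(s-\bar s)^2$. ∎

**Proof of Theorem 3.2.** We condition on the bad event and reveal all records outside a set $A$. Lemma A.2 shows that any excess success on $A$ requires correlation among its records. A telescoping identity then shows that this correlation cannot be large at every size of $A$.

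Let $\mathbb P$ be the law of $(z,\theta)$. Suppose that the event in the theorem has probability $e^{-D}>0$, and let $R$ be $\mathbb P$ conditioned on it. By the chain rule,
$$D=\mathrm{KL}(R\|\mathbb P)=D_0+D_1+\dots+D_T.$$
Here $D_0$ is the divergence between the laws of $z$. For $t\ge1$, $D_t$ is the conditional divergence between the laws of $y^t$ given $(z,y^{<t})$.

*Step 1: a single-person potential.* For a prior $\rho$, define
$$V_{i,k}(\rho)=\sup_{w\in\mathcal W_i}\mathbb E_{z\sim\rho}\,g_k(w(z)).$$
This function is 1-Lipschitz in total variation. Jensen's inequality gives $V_{i,T}(P_i)\le g_T(b_i)$. We claim that
$$\mathrm{val}\big(\rho,\{g_k\circ w:w\in\mathcal W_i\}\big)\le V_{i,k+1}(\rho).\tag{4}$$

Fix an admissible family, a rule $w_y$, and a record $z$. Consider the test that observes $y$ and then applies the optimal test of level $w_y(z)$ to an independent experiment with curve $f_k$. Its level is $\bar w(z)=\mathbb E_{Q_0}w_y(z)$ and its power is $\mathbb E_{Q_z}g_k(w_y(z))$. By (F1), the power is at most $g_{k+1}(\bar w(z))$. Since $\bar w\in\mathcal W_i$, this proves (4).

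*Step 2: one pass at a time.* Fix $A\subseteq[n]$ of size $m$. Let $\rho_{A,t}$ be the law of $z_A$ under $R$ given $(z_{A^c},y^{\le t})$, and let $\rho_{i,t}$ be its marginals. Define
$$\Psi_t=\mathbb E_R\sum_{i\in A}V_{i,T-t}(\rho_{i,t}),\qquad C_t(A)=\mathbb E_R\,\mathrm{KL}\Big(\rho_{A,t}\,\Big\|\,\prod_{i\in A}\rho_{i,t}\Big).$$
Because $g_0$ is the identity, $\Psi_T\ge\sum_{i\in A}\mathbb E_RW_i$.

Independence of the priors gives $\sum_{i\in A}\mathbb E_R\mathrm{KL}(\rho_{i,0}\|P_i)\le D_0$. By Pinsker's inequality and Cauchy–Schwarz,
$$\Psi_0\le\sum_{i\in A}g_T(b_i)+\sqrt{mD_0/2}.$$

For $t\ge1$, condition on $(z_{A^c},y^{<t})$ and apply Lemma A.2 to pass $t$. Use the priors $\rho_{i,t-1}$ on $A$ and point masses elsewhere. Use the gains $g_{T-t}\circ w$, with rules that approach the suprema defining $V_{i,T-t}(\rho_{i,t})$. By the chain rule, the divergence in that lemma has mean $C_{t-1}(A)+D_t$ under $R$. Hence (4) and Jensen's inequality give
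$$\Psi_t\le\Psi_{t-1}+\sqrt{\tfrac m2\big(C_{t-1}(A)+D_t\big)}.$$

Sum over $t$ and apply Cauchy–Schwarz:
$$\sum_{i\in A}\big(\mathbb E_RW_i-g_T(b_i)\big)\le\sqrt{\frac{m(T+1)}2\Big(D+\sum_{t=0}^{T-1}C_t(A)\Big)}.$$
Average over all $A$ of size $m$. The left side has average at least $m\eta$, by the definition of $R$. Writing $C_t(m)$ for the average of $C_t(A)$, we get
$$\eta^2\le\frac{T+1}{2m}\Big(D+\sum_{t=0}^{T-1}C_t(m)\Big)\qquad\text{for all }1\le m\le n.\tag{5}$$

*Step 3: the correlations telescope.* Let $J_t(A)=\mathbb E_R\mathrm{KL}(\rho_{A,t}\|P_A)$, and let $J_t(m)$ be its average over sets of size $m$. These quantities are finite because $\mathbb D$ is finite. We have
$$C_t(A)=J_t(A)-\sum_{i\in A}\mathbb E_R\mathrm{KL}(\rho_{i,t}\|P_i).$$
The chain rule gives $\mathbb E_R\mathrm{KL}(\rho_{i,t}\|P_i)=J_t(A)-J_t(A\setminus\{i\})$. Averaging over $A$, we obtain for $m\ge2$
$$\frac{C_t(m)}{m(m-1)}=\frac{J_t(m-1)}{m-1}-\frac{J_t(m)}m.\tag{6}$$

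To bound $J_t$, take $Q$ from Lemma A.3. Let $\mathbb Q$ be the law under which $z$ follows the prior and $\theta\sim Q(\cdot\mid z_{A^c})$. Under $\mathbb Q$, $z_A$ is independent of $(z_{A^c},\theta)$. Convexity, the chain rule, and Donsker–Varadhan give
$$J_t(A)\le J_T(A)\le\mathrm{KL}(R\|\mathbb Q)=D+\mathbb E_R\log\frac pQ\le2D+\log\mathbb E_{\mathbb P}\frac pQ\le2D+|A|\,\varepsilon_2.\tag{7}$$

*Step 4: summing over sizes.* Let $m_0=\lfloor D\rfloor+1$. If $m_0\ge n$, then $D\ge n-1$ and the theorem holds. Otherwise, divide (5) by $m-1$ and sum over $m_0<m\le n$. By (6), (7) and $J_t\ge0$,
$$\eta^2\log\frac n{m_0}\le\frac{T+1}2\Big(\frac D{m_0}+\sum_{t=0}^{T-1}\frac{J_t(m_0)}{m_0}\Big)\le\frac{T+1}2\big(1+T(2+\varepsilon_2)\big)\le K.$$
Therefore $D+1\ge m_0\ge ne^{-K/\eta^2}$. ∎

**Proof of Proposition 3.1.** Let the records be uniform on $[k]$. In every pass, person $i$ contributes $\mu e_{i,z_i}$, where the vectors $e_{i,z}$ form the standard basis of $\mathbb R^{nk}$.

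Choose $b_i'<b_i$ with $g_T(b_i')>g_T(b_i)-\gamma$. For each candidate $z$, apply the optimal level-$b_i'$ test defining $f_T$ to the $T$ observations of coordinate $(i,z)$. Let $w_{i,\theta}$ be the indicator of the candidates declared present, or zero if there are more than $b_ik$ of them. Then $w_{i,\theta}\in\mathcal W_i$.

The true candidate is declared present with probability $g_T(b_i')$. By the law of large numbers, the probability that the list is too long tends to zero as $k\to\infty$. Different people use independent coordinates, so the $W_i$ are independent. ∎

**Proof of Proposition 3.2.** With probability $c=\delta_\mu(\varepsilon)$, release an $\varepsilon$-randomized response for every person, using a fair coin for anyone absent. Otherwise release a fixed symbol.

This mechanism is both $(\varepsilon,0)$-DP and $(0,c)$-DP. The first guarantee gives $(\varepsilon',\delta_\mu(\varepsilon'))$-DP for $\varepsilon'\ge\varepsilon$. The second gives it for $0\le\varepsilon'<\varepsilon$, because $\delta_\mu$ is decreasing. By (F2), the mechanism is $\mu$-GDP. ∎
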